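\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\VC}[1]{\mathrm{VC}_{#1\text{-}\mathrm{con}}}
\newcommand{\Prob}[1]{\textup{\textsc{Graph} $\VC{#1}$ \textsc{Dimension}}}
\newcommand{\lN}{\mathsf{N}}
\newcommand{\lE}{\mathsf{E}}
\newcommand{\lS}{\mathsf{S}}
\newcommand{\lW}{\mathsf{W}}
\newcommand{\claimend}{\hfill$\diamond$\medskip}

\title{The VC-Dimension of Planar Graphs with Respect to $k$-Connected Subgraphs:\\ A Dichotomy and a Lower Bound for Approximation Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the hardness of the VC-dimension with respect to $k$-connected subgraphs extends to sparse graphs. Fix a surface and integers $k\ge2$, $\Delta$ and $g\ge3$. For graphs on this surface with maximum degree at most $\Delta$ and girth at least $g$, deciding the VC-dimension is $\mathsf{NP}$-complete if $\Delta>k$ and $(k-2)(g-2)<4$, and takes polynomial time otherwise. In particular, it is $\mathsf{NP}$-complete for planar graphs of maximum degree $k+1$ whenever $2\le k\le5$. For $3\le k\le5$, we also show that there is no efficient polynomial-time approximation scheme on these graphs unless $\mathsf{FPT}=\mathsf{W}[1]$. Finally, for each fixed $k$, we give a polynomial-time algorithm for interval graphs. This settles three problems posed by Munaro.
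\end{abstract}

\section{Introduction}

A family of sets \emph{shatters} a set $A$ if each subset of $A$ is the intersection of $A$ with a member of the family. The largest size of a shattered set is the \emph{VC-dimension} of the family, after Vapnik and Chervonenkis \cite{VC}. Kranakis et al.\ \cite{KKRUW} examined this parameter for several families of subgraphs of a graph, among them the connected ones. Munaro \cite{Mun} took up the case of higher connectivity.

\begin{definition}
For a graph $G$, let $\VC{k}(G)$ be the VC-dimension of the family of vertex sets of $k$-connected subgraphs of $G$, or $0$ if there are no such subgraphs.
\end{definition}

Graphs are finite and simple unless they are called multigraphs. A $k$-connected graph has more than $k$ vertices. The integer $k$ is always a constant, and the associated decision problem is the following.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
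\Prob{k}\\[2pt]
\textbf{Instance:} A graph $G$ and a positive integer $s$.\\
\textbf{Question:} Is $\VC{k}(G)$ at least $s$?
\end{minipage}}
\end{center}

We use the next result without further mention.

\begin{theorem}[Munaro {\cite[Section 3]{Mun}}]
For fixed $k$, one can test in polynomial time whether a given set is shattered by the $k$-connected subgraphs of a given graph. In particular, \Prob{k} is in $\mathsf{NP}$.
\end{theorem}

Munaro proved $\mathsf{NP}$-completeness for split graphs. For planar bipartite graphs he proved it with $k=1$ and maximum degree $3$, and with $k=2$ and maximum degree $4$. He left three cases open: planar bipartite graphs of maximum degree $3$ with $k=2$, planar graphs with $3\le k\le5$, and unit interval graphs. He conjectured that the last case is polynomial. We know of no later progress on these questions. Recent algorithmic work on the VC-dimension of graphs, such as \cite{CCDV,FGMT}, concerns the family of neighbourhoods.

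Hard problems on planar graphs often have an \emph{efficient polynomial-time approximation scheme} (EPTAS). For us this is an algorithm which, given $G$ and $\varepsilon>0$, returns a number between $(1-\varepsilon)\VC{k}(G)$ and $\VC{k}(G)$ in time $f(1/\varepsilon)|V(G)|^{O(1)}$, with $f$ computable. For $k=1$, the VC-dimension of a connected graph is within $1$ of the maximum number of leaves of a spanning tree \cite{KKRUW}, and the latter has an EPTAS on planar graphs \cite{FLRS}. It is natural to ask whether such schemes exist for larger $k$.

\subsection{Our results}

Our main result is a lower bound for both exact and approximate computation.

\begin{theorem}\label{main}
In each of the following cases, \Prob{k} is $\mathsf{NP}$-complete for graphs of maximum degree at most $k+1$, and $\VC{k}$ has no EPTAS on these graphs unless $\mathsf{FPT}=\mathsf{W}[1]$:
\begin{itemize}
\item[(a)] $k\in\{4,5\}$ and the graphs are planar;
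\item[(b)] $k=3$ and the graphs are planar with girth at least $5$;
\item[(c)] $k=3$ and the graphs are planar and bipartite;
\item[(d)] $k\ge3$ and the graphs, not necessarily planar, have girth at least $g$, for any fixed $g\ge3$.
\end{itemize}
\end{theorem}

A separate argument gives $\mathsf{NP}$-completeness for $k=2$ on planar bipartite graphs of maximum degree $3$ and arbitrarily large girth (Theorem~\ref{two}). Unless $\mathsf{P}=\mathsf{NP}$, none of the restrictions on degree and girth can be tightened.

\begin{theorem}\label{dich}
Fix a surface and integers $k\ge2$, $\Delta$ and $g\ge3$. Let $\mathcal C$ be the class of graphs embeddable in the surface with maximum degree at most $\Delta$ and girth at least $g$. If
\[
\Delta>k\qquad\text{and}\qquad(k-2)(g-2)<4,
\]
then \Prob{k} is $\mathsf{NP}$-complete for $\mathcal C$. Otherwise $\VC{k}$ is bounded on $\mathcal C$ and can be computed in polynomial time.
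\end{theorem}

For $k\ge3$, the pairs $(k,g)$ satisfying the second inequality are those of the Platonic solids, and our hard instances are built from these solids.

Section~\ref{sec:bounds} proves the bounds needed for Theorem~\ref{dich}. Section~\ref{sec:degree} shows how graphs of maximum degree $k+1$ simulate planar systems of monotone constraints, and Section~\ref{sec:planar} contains the reductions. In Section~\ref{sec:interval} we prove Munaro's conjecture, for all interval graphs. The table compares the results for fixed $k$. An asterisk means that there is also no EPTAS unless $\mathsf{FPT}=\mathsf{W}[1]$.

\begin{center}\small
\begin{tabular}{@{}llll@{}}\toprule
$k$ & Graph class & Complexity & Reference\\\midrule
$1$ & planar, bipartite, $\Delta=3$ & $\mathsf{NP}$-complete & \cite{Mun}\\
$2$ & planar, bipartite, $\Delta=4$ & $\mathsf{NP}$-complete & \cite{Mun}\\
$2$ & planar, bipartite, $\Delta=3$, girth $\ge g$ & $\mathsf{NP}$-complete & Theorem~\ref{two}\\
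$3$ & planar, $\Delta=4$, bipartite or girth $\ge5$ & $\mathsf{NP}$-complete$^*$ & Theorem~\ref{main}\\
$4,5$ & planar, $\Delta=k+1$ & $\mathsf{NP}$-complete$^*$ & Theorem~\ref{main}\\
$\ge3$ & $\Delta=k+1$, girth $\ge g$ & $\mathsf{NP}$-complete$^*$ & Theorem~\ref{main}\\
$\ge1$ & interval & polynomial time & Theorem~\ref{interval}\\\bottomrule
\end{tabular}
\end{center}

\section{Bounds on the VC-dimension}\label{sec:bounds}

A large shattered set yields a long chain of subgraphs of minimum degree at least $k$. Euler's formula can limit the length of such a chain.

\begin{proposition}\label{bounded}
Let $k\ge2$ and $g\ge3$. If $\Delta(G)\le k$, then $\VC{k}(G)\le1$. If $G$ has girth at least $g$ and embeds in a surface of Euler genus $\gamma$, and $(k-2)(g-2)\ge4$, then $\VC{k}(G)\le k\gamma$.
\end{proposition}

\begin{proof}
If $\Delta(G)\le k$, every $k$-connected subgraph is a component of $G$, so no pair is shattered.

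For the second statement, let $\{a_1,\dots,a_d\}$ be shattered, with $d\ge1$. Choose a $k$-connected subgraph $H_i$ meeting this set in $\{a_1,\dots,a_i\}$, and put $U_i=H_1\cup\dots\cup H_i$. Each $U_i$ is connected and has minimum degree at least $k$. Consider
\[
\sigma_i=\sum_{v\in V(U_i)}\bigl(d_{U_i}(v)-k\bigr)\ge0.
\]
Since $U_{i+1}$ is connected and has a vertex outside $U_i$, some vertex of $U_i$ gains an edge in $U_{i+1}$. Thus $\sigma_{i+1}>\sigma_i$, and $\sigma_d\ge d-1$.

The hypothesis is equivalent to $2g/(g-2)\le k$. If $U_d$ has $n$ vertices and $m$ edges, Euler's formula gives
\[
2m\le\frac{2g}{g-2}(n-2+\gamma)\le k(n-2+\gamma).
\]
Hence $d-1\le\sigma_d=2m-kn\le k(\gamma-2)$, and $d\le k\gamma$.
\end{proof}

\section{Graphs of maximum degree $k+1$}\label{sec:degree}

Throughout this section, $k\ge3$ and $\mathcal G$ is one of the classes (a)--(d) of Theorem~\ref{main}, including the bound $k+1$ on the degree. We first simulate edge-connectivity in planar multigraphs by graphs in $\mathcal G$. We then use multigraphs to simulate monotone constraints.

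A \emph{piece} is a $k$-regular $k$-connected graph $Q$ with an independent set $S$ of \emph{ports} such that $Q-S$ is connected.

\begin{lemma}\label{pieces}
Given $d$, a piece in $\mathcal G$ with $d$ ports can be constructed in time polynomial in $d$. In cases (a)--(c), the ports lie on the outer face. In case (c), the colour class of each port can be prescribed. In case (d), the ports have pairwise distance at least $g$.
\end{lemma}

\begin{proof}
We use a standard splicing operation. Let $Q$ and $Q'$ be disjoint $k$-regular $k$-connected graphs. Delete a vertex $x$ of $Q$ and a vertex $x'$ of $Q'$, and add a perfect matching between $N(x)$ and $N(x')$.

The result is $k$-regular. To see that it is $k$-connected, delete a set $Z$ of fewer than $k$ vertices. If $Z$ misses $Q'-x'$, then contracting this connected subgraph gives the connected graph $Q-Z$. The case where $Z$ misses $Q-x$ is symmetric. Otherwise each side loses at most $k-2$ vertices and stays connected, and some matching edge survives.

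Splicing preserves bipartiteness. It also preserves lower bounds on the girth, since a new cycle contains two matching edges and a path of $Q-x$ between two neighbours of $x$. If $Q$ and $Q'$ are plane and $x,x'$ lie on faces of lengths $\ell,\ell'$, the matching can be chosen to give a plane graph with a face of length $\ell+\ell'-2$.

For (a), splice copies of the octahedron or of the icosahedron. For (b) use the dodecahedron, and for (c) the cube. After $O(d)$ steps some face has length at least $3d$, and we make it the outer face. By a theorem of Tutte \cite{Tut}, a face boundary $C$ in a $3$-connected plane graph is an induced cycle whose deletion leaves a connected graph. Every vertex of $C$ has a neighbour off $C$, so any independent subset of $C$ can serve as the set of ports. Number the vertices along $C$ and take vertex $3i-2$ or vertex $3i-1$ as the $i$th port. In case (c), the two options have different colours.

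For (d), start from a fixed $k$-regular $k$-connected graph of girth at least $g$. One exists because a large random $k$-regular graph has both properties with positive probability \cite{Wor}. Splice copies until the order $n$ is a sufficiently large constant multiple of $d$. A connected graph of minimum degree at least $3$ has a spanning tree with at least $n/4$ leaves, which can be found in polynomial time \cite{KW}. Greedily choose $d$ of these leaves at pairwise distance at least $g$ in the graph. Their deletion leaves the graph connected.
\end{proof}

Let $M$ be a loopless multigraph. A non-empty set $Y\subseteq V(M)$ is \emph{solid} if at least $k$ edges cross every partition of $Y$ into two non-empty parts. In particular, singletons are solid.

\begin{lemma}\label{solid}
Given a loopless plane multigraph $M$, one can construct in polynomial time a graph $G\in\mathcal G$ such that $\VC{k}(G)$ equals the VC-dimension of the solid sets of $M$.
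\end{lemma}

\begin{proof}
Replace each vertex $v$ by a piece $Q_v$ with $d_M(v)$ ports. Replace each edge $uv$ by a \emph{joining edge} between ports of $Q_u$ and $Q_v$, using every port once. The resulting graph $G$ is simple and has maximum degree at most $k+1$. In cases (a)--(c) we follow the embedding of $M$, so that $G$ is planar. In case (c) we give opposite colours to the ends of each joining edge. A cycle not contained in one piece has at least two joining edges, and at least two subpaths that connect distinct ports within a piece. Its length is therefore at least $6$, and at least $g$ in case (d). Hence $G\in\mathcal G$.

It suffices to show that the vertex sets of $k$-connected subgraphs of $G$ are exactly the sets $\bigcup_{v\in Y}V(Q_v)$ with $Y$ solid.

Let $H$ be a $k$-connected subgraph meeting $Q_v$. Ports are independent and have only one joining edge each, so $H$ contains a non-port of $Q_v$. A non-port has degree $k$ in $G$, so if it lies in $H$, all its neighbours do. Since the non-ports induce a connected graph and dominate the ports, $H$ contains every vertex of $Q_v$. Thus $V(H)$ is a union of pieces. The corresponding set $Y$ is solid because $H$ is $k$-edge-connected.

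Conversely, let $Y$ be solid, and delete fewer than $k$ vertices from the subgraph induced by its pieces. Every piece stays connected. Fewer than $k$ joining edges are lost, since they form a matching. So the remaining graph is connected.
\end{proof}

We now introduce the constraints. Expressing monotone gates through a minimum degree condition goes back to Anderson and Mayr \cite{AM}. Here we must also retain planarity and connectivity.

\begin{definition}\label{network}
A \emph{network} is a plane graph $\Gamma$, whose vertices we call \emph{nodes}, in which each node $v$ has a list of \emph{clauses}. A clause of $v$ is a set of at most two neighbours of $v$, possibly empty. We require that:
\begin{itemize}
\item[(i)] the edges from $v$ to the members of a two-element clause form an angle of the embedding, with different angles for different clauses;
\item[(ii)] nodes having two-element clauses are pairwise non-adjacent.
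\end{itemize}
A non-empty set $X$ of nodes is \emph{admissible} if $\Gamma[X]$ is connected and every clause of every node in $X$ meets $X$. We write $\mathrm{VC}(\Gamma)$ for the VC-dimension of the admissible sets. We say that $v$ \emph{needs} $u$ if $\{u\}$ is a clause of $v$.
\end{definition}

\begin{proposition}\label{simulate}
Given a network $\Gamma$, one can construct in polynomial time a graph $G\in\mathcal G$ with
\[
\mathrm{VC}(\Gamma)\le\VC{k}(G)\le\mathrm{VC}(\Gamma)+2.
\]
\end{proposition}

\begin{proof}
We construct a plane multigraph $M$ and apply Lemma~\ref{solid}. Put $\alpha=\lfloor(k-1)/2\rfloor$ and $\beta=k-2\alpha\ge1$. A \emph{prism} consists of an inner and an outer cycle of the same length, at least $k$, with spokes between corresponding vertices. Cycle edges have multiplicity $\alpha$ and spokes have multiplicity $\beta$, so a prism is $k$-regular. It is also $k$-edge-connected. Indeed, a cut splitting both cycles has at least $4\alpha\ge k$ edges, a cut splitting exactly one has at least $2\alpha+\beta=k$ edges, and a cut splitting neither contains all the spokes.

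For each node $v$, take a sufficiently long prism and modify it into a gadget $D_v$ as follows. For each clause $C$ of $v$, reserve its own pair $p,p'$ of consecutive outer vertices. Remove the edges $pp'$, and add a vertex $t_C$ with $\alpha$ edges to $p$ and $k-1-\alpha$ edges to $p'$. Reserve further outer vertices as \emph{sockets}, leaving the two outer neighbours of each socket unreserved. Each socket will have exactly one edge leaving the gadget. The gadgets are joined as follows:
\begin{itemize}
\item for each edge $uv$ of $\Gamma$, add $k$ edges between sockets of $D_u$ and sockets of $D_v$;
\item for each clause $C$ of $v$ and each $u\in C$, add an edge from $t_C$ to a socket of $D_u$.
\end{itemize}

Draw all edges between $D_u$ and $D_v$ in a narrow band along $uv$. If $|C|=2$, put $t_C$ in the angle of $C$, and make each of its two external edges outermost in its band on the side of that angle. By (i) and (ii), at most one edge claims each side of each band. Order the other edges arbitrarily, and reserve the outer vertices of the prisms in the resulting cyclic order. This gives a plane multigraph $M$ of polynomial size.

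\begin{claim}\label{gadgets}
The solid sets of $M$ with at least two vertices are exactly the sets $\bigcup_{v\in X}V(D_v)$ with $X$ admissible.
\end{claim}

Let $Y$ be solid with $|Y|\ge2$, so that $M[Y]$ has minimum degree at least $k$. Suppose $Y$ contains an inner vertex of $D_v$. Inner vertices have degree $k$, so $Y$ contains all the prism vertices. For each clause $C$, the corresponding vertex $p$ has degree $k$, so $t_C\in Y$ as well.

Suppose instead that $Y$ contains no inner vertex of $D_v$. An outer vertex that is not a socket has at most $k-1$ edges other than spokes, so it is not in $Y$. Each socket then has at most one edge to $Y$, and each $t_C$ has at most two. As $k\ge3$, the set $Y$ misses $D_v$.

Thus $Y$ is the union of the gadgets of a set $X$ of nodes, and $\Gamma[X]$ is connected. Since $t_C$ has only $k-1$ edges within its gadget, every clause of a node in $X$ meets $X$.

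Conversely, let $X$ be admissible, and partition the union of its gadgets into two sides with fewer than $k$ crossing edges. The $\alpha$ removed edges $pp'$ can be replaced by edge-disjoint paths through $t_C$, because $k-1-\alpha\ge\alpha$. Hence the prism vertices of each gadget lie on one side. Prisms of adjacent nodes are joined by $k$ edges, so all prisms lie on the same side. Every $t_C$ has at least $k$ edges to these prisms, so the other side is empty. \claimend

By Claim~\ref{gadgets}, a shattered set of nodes gives a set shattered by solid sets: take one vertex from each of its gadgets. Conversely, let $A$ be shattered by solid sets, and let $a,a'\in A$ be distinct. Then $A\setminus\{a,a'\}$ is shattered by solid sets containing both $a$ and $a'$. By the claim, its vertices lie in distinct gadgets, and the corresponding nodes are shattered by admissible sets.
\end{proof}

\section{Subclasses of planar graphs}\label{sec:planar}

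We reduce from the following form of Marx's \textsc{Grid Tiling} problem \cite{Marx,CFK}. We write $[n]=\{1,\dots,n\}$.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textsc{Grid Labelling}\\[2pt]
\textbf{Instance:} Integers $q,n\ge2$, the $q\times q$ grid $F$, and a relation $R_e\subseteq[n]^2$ for each edge $e=uv$ of $F$, whose ends are given in a fixed order.\\
\textbf{Question:} Is there $\varphi\colon V(F)\to[n]$ with $(\varphi(u),\varphi(v))\in R_e$ for every edge $e=uv$?
\end{minipage}}
\end{center}

This problem is $\mathsf{NP}$-hard, and $\mathsf{W}[1]$-hard with parameter $q$. We recall the reduction from \textsc{Clique}. Given a graph $H$, let the labels be the pairs $(a,b)\in V(H)^2$. At the grid vertex $(i,j)$, permit only pairs with $a=b$ if $i=j$, and only pairs with $ab\in E(H)$ otherwise. Let $R_e$ consist of the pairs of permitted labels that agree in the first coordinate if $e$ lies in a row, and in the second if $e$ lies in a column. A solution exists exactly when $H$ has a clique of size $q$.

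In the next construction, each vertex of $F$ becomes a ring and each edge becomes a crossbar. A large shattered set cuts each ring into sectors. All the sectors can reach the outside of the ring only if the cuts are evenly spaced, and their common offset is then a label. A crossbar connects two sectors only if their labels are compatible. We arrange the connections as a tree, so that every crossbar is indispensable.

\begin{lemma}\label{gap}
Given an instance of \textsc{Grid Labelling} with $m=|E(F)|$, one can construct in polynomial time a network $\Gamma$ and a positive integer $\lambda$ with the following properties. If the instance has a solution, then $\mathrm{VC}(\Gamma)\ge2m\lambda$. Otherwise $\mathrm{VC}(\Gamma)+2<(2m-\frac12)\lambda$.
\end{lemma}

\begin{proof}
Put $P=n+1$. The value of $\lambda$ is fixed at the end of the construction. Nodes have no clauses other than those specified.

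\medskip\noindent\emph{Rings.}
Let $v\in V(F)$ have degree $d$, so $2\le d\le4$. Its \emph{half-edges} are denoted by $(v,i)$, with $i\in\mathbb Z_d$, in their cyclic order around $v$. The ring of $v$ has its own set of \emph{positions} $\mathbb Z_{dP}$. The \emph{slot} of $(v,i)$ is $\{iP+1,\dots,iP+n\}$, and its \emph{anchor} is the next position $(i+1)P$. An \emph{arc} is a non-empty set of at most $n$ consecutive positions. The ring has three kinds of nodes.
\begin{itemize}
\item Every arc is a node. The singletons form a cycle in their natural order. An arc of length $\ell\ge2$ is adjacent to its two subarcs of length $\ell-1$ and needs both.
\item For each position $j$ in a slot, there is a set $T_j$ of $\lambda$ nodes, each adjacent to $\{j\}$ and $\{j+1\}$. The node $\{j\}$ needs every node of $T_j$.
\item There is a \emph{centre} $z_v$, whose edges are specified below.
\end{itemize}
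Draw the arcs on concentric circles, with longer arcs further out and each arc at the angle of its midpoint. Draw $T_j$ just inside the innermost cycle, beside the edge from $\{j\}$ to $\{j+1\}$, and put $z_v$ in the middle. The \emph{terminals} of $(v,i)$ are the arcs
\[
\tau_{v,i}(x)=\{iP+x+1,\dots,iP+x+n\},\qquad x\in[n].
\]
They are consecutive on the outermost circle, and each contains the anchor of $(v,i)$.

Fix a spanning tree of $F$. Declare both halves of each tree edge, and exactly one half of every other edge, to be \emph{tied}. For every tied half-edge $(v,i)$, join $z_v$ to the singleton of its anchor. The ring remains plane.

Let $\Theta$ be the auxiliary graph whose vertices are the vertices and half-edges of $F$. In $\Theta$, the two halves of each edge are adjacent, and $v$ is adjacent to each tied $(v,i)$. This graph arises from the spanning tree by subdividing edges and attaching pendant paths. Hence $\Theta$ is a tree.

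\medskip\noindent\emph{Crossbars.}
Let $e=uv$ have halves $(u,h)$ and $(v,i)$. Between the two rings, along $e$, put an $n\times n$ array of nodes called \emph{cells}. Its west side faces the ring of $u$ and its north side faces the ring of $v$. Extend each row westwards by a terminal of $(u,h)$ and each column northwards by a terminal of $(v,i)$, in the order dictated by the embedding. The cell in the row of $\tau_{u,h}(x)$ and the column of $\tau_{v,i}(y)$ is \emph{allowed} if $(x,y)\in R_e$.

Between any two consecutive nodes of an extended row or column, insert a \emph{link}, a new node which is adjacent to both and needs both. Denote the links around a cell by $\lN,\lE,\lS,\lW$. Every cell has the clauses
\[
\{\lW,\lN\},\qquad\{\lN,\lE\},\qquad\{\lS,\lW\}.
\]
A cell that is not allowed also has the clause $\{\lE,\lS\}$. On the east and south borders, missing links are omitted from the clauses. The cells and links form the \emph{crossbar} of $e$.

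Only cells have two-element clauses, and these belong to distinct angles. No two cells are adjacent. So we have constructed a network $\Gamma$. The number $n_0$ of its nodes outside the sets $T_j$ does not depend on $\lambda$, and we set $\lambda=6n_0+6$.

\begin{claim}\label{crossbar}
Suppose an admissible set $X$ contains a cell of the crossbar of $e$ and exactly one terminal of each half of $e$. Then the cell in the row and column of these terminals is allowed.
\end{claim}

Use coordinates $(r,c)$, increasing southwards and eastwards, with the terminals at $(r,0)$ and $(0,c)$. Let $(r_0,0)$ and $(0,c_0)$ be the terminals in $X$, and let $Z$ be the set of cells of this crossbar in $X$. Recall that a link in $X$ has both its neighbours in $X$.

In the southernmost row meeting $Z$, no cell has its link $\lS$ in $X$. Each cell of $Z$ in that row therefore has its link $\lW$ in $X$. Moving west we reach a terminal, so this is row $r_0$. Symmetrically, the easternmost column meeting $Z$ is column $c_0$. Moreover, $Z$ has no cell $(r,c)$ with $r<r_0$ and $c<c_0$, since one with $r+c$ minimum would violate its clause $\{\lW,\lN\}$.

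Thus $Z$ lies on the L-shaped route from $(r_0,0)$ through $(r_0,c_0)$ to $(0,c_0)$. A cell of $Z$ with $r+c$ maximum has neither $\lE$ nor $\lS$ in $X$. It must be allowed, and it must have both $\lW$ and $\lN$ in $X$. On the route, the latter is possible only at $(r_0,c_0)$. \claimend

\noindent\emph{Sectors.}
Suppose one position $iP+x_{v,i}$, with $x_{v,i}\in[n]$, is selected in the slot of every half-edge $(v,i)$. Delete all arcs containing a selected position. The \emph{sector} of $(v,i)$ consists of the arcs contained in
\[
I_{v,i}=\{iP+x_{v,i}+1,\dots,(i+1)P+x_{v,i+1}-1\},
\]
together with the sets $T_j$ for which $j\in I_{v,i}$ or $j=iP+x_{v,i}$.

The sectors partition what remains of the rings, apart from the centres, and no edge joins two sectors. The sector of $(v,i)$ contains the singleton of its anchor and all its surviving terminals. An edge leaving this sector goes either from one of these terminals into the corresponding crossbar or, if $(v,i)$ is tied, to $z_v$. So the centres, sectors and crossbars are arranged according to $\Theta$. Finally, the definition of the terminals gives
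\begin{equation}\label{survive}
\tau_{v,i}(x)\text{ survives}\quad\Longleftrightarrow\quad x_{v,i}\le x\le x_{v,i+1}.
\end{equation}

\medskip\noindent\emph{From a solution to a shattered set.}
Let $\varphi$ be a solution. Select $x_{v,i}=\varphi(v)$ for every half-edge, and let $A$ be the union of the sets $T_j$ at the selected positions. Then $|A|=2m\lambda$. Let $X_0$ consist of the centres, all sector nodes outside $A$, and, in each crossbar, the cells and links of the L-shaped route between the two surviving terminals.

Each sector with $A$ removed is connected and satisfies its clauses. Each route satisfies its clauses because it turns at an allowed cell. As $\Theta$ is connected, $X_0$ is admissible. A node of $T_j\subseteq A$ has no clauses and is adjacent to $\{j+1\}\in X_0$. Hence $X_0\cup B$ is admissible for every $B\subseteq A$, and $A$ is shattered.

\medskip\noindent\emph{From a shattered set to a solution.}
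Let $A$ be shattered, with $|A|>(2m-1)\lambda+3n_0$. Since $3n_0+2<\lambda/2$, it remains only to deduce that a solution exists.

Call a position $j$ in a slot \emph{heavy} if $|A\cap T_j|\ge3$. Let $\Gamma^*$ be obtained by deleting all arcs containing a heavy position. If an admissible set contains an arc through $j$, then it contains $\{j\}$ and hence all of $T_j$. So an admissible set that meets $A$ in exactly two nodes lies in $\Gamma^*$. Consequently,
\begin{equation}\label{pairs}
\text{any two nodes of $A$ lie in a common admissible set contained in $\Gamma^*$.}
\end{equation}

\begin{claim}
Every slot contains exactly one heavy position.
\end{claim}

Suppose $j<j'$ are consecutive heavy positions in one slot. Let $U$ consist of $T_j,\dots,T_{j'-1}$ and the arcs contained in $\{j+1,\dots,j'-1\}$. None of these arcs contains an anchor, so none is a terminal or a neighbour of a centre. Thus no edge of $\Gamma^*$ leaves $U$. But $A$ meets both $T_j\subseteq U$ and $T_{j'}$, which is disjoint from $U$. This contradicts \eqref{pairs}.

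There are $2m$ slots and at most $n_0$ positions. If some slot had no heavy position, we would therefore have $|A|\le(2m-1)\lambda+2n_0+n_0$. \claimend

Select the heavy positions and form the sectors. Each sector contains a node of $A$. Fix an edge $e$ of $F$. By \eqref{pairs}, some admissible set $X_e$ in $\Gamma^*$ meets the sectors of both halves of $e$. Since $\Theta$ is a tree, every path of $\Gamma^*$ between these sectors traverses the crossbar of $e$. Hence $X_e$ contains a cell of this crossbar and a terminal of each half of $e$.

In particular, every half-edge has a surviving terminal. By \eqref{survive}, at a vertex $v$ of degree $d$ we have
\[
x_{v,0}\le x_{v,1}\le\dots\le x_{v,d-1}\le x_{v,0}.
\]
Let $\varphi(v)$ be the common value. By \eqref{survive} again, $\tau_{v,i}(\varphi(v))$ is the only surviving terminal of $(v,i)$. Claim~\ref{crossbar}, applied to $X_e$, now gives $(\varphi(u),\varphi(v))\in R_e$ for every edge $e=uv$.
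\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Lemma~\ref{gap} and then Proposition~\ref{simulate} to an instance of \textsc{Grid Labelling}. Put $s=2m\lambda$ and $\varepsilon=1/(4m)$. In polynomial time we obtain a graph $G$ in the required class such that $\VC{k}(G)\ge s$ if the instance has a solution, and $\VC{k}(G)<(1-\varepsilon)s$ otherwise. This proves $\mathsf{NP}$-hardness.

For the second assertion we use the usual link between approximation schemes and parameterized algorithms \cite{CT}. An EPTAS run with this $\varepsilon$ distinguishes the two cases. Since $m=2q(q-1)$, it solves \textsc{Grid Labelling} in fixed-parameter time with respect to $q$, which implies $\mathsf{FPT}=\mathsf{W}[1]$.
\end{proof}

This method does not apply to $k=2$, because a piece would be a cycle and could have only one port. As in \cite{Mun}, we reduce from \textsc{Hamiltonian Circuit}. We reach maximum degree $3$ by working in the cycle space.

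\begin{theorem}\label{two}
For every fixed $g\ge3$, \Prob{2} is $\mathsf{NP}$-complete for planar bipartite graphs with maximum degree $3$ and girth at least $g$.
\end{theorem}

\begin{proof}
Deciding whether a connected planar cubic graph $F$ is Hamiltonian is $\mathsf{NP}$-complete \cite{GJT}. Replace each vertex $v$ of $F$ by a triangle $v_0v_1v_2$, each corner taking one of the edges at $v$. Replace $v_0v_1$ by a path with seven edges, and double its second, fourth and sixth edges. The three resulting $2$-cycles are \emph{beads}, and the whole replacement of $v_0v_1$ is the \emph{necklace} of $v$. This gives a planar cubic multigraph $M$.

Obtain $G$ by subdividing every edge of $M$ into a path with $2g$ edges. We keep the terms bead and necklace for the subdivided versions. The graph $G$ belongs to the required class. Let $\mu=|E(G)|-|V(G)|+1$ be the dimension of its cycle space over $\mathbb F_2$. We show that $F$ is Hamiltonian if and only if $\VC{2}(G)\ge\mu-1$.

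A Hamiltonian cycle of $F$ lifts to a cycle $C$ of $M$ that traverses every necklace and misses only vertices of the form $v_2$. Adding the edge $v_2v_0$ for each missed vertex gives a connected spanning subgraph with one cycle. Exactly $\mu-1$ edges lie outside this subgraph. Each of them, extended where necessary by the added edges at its ends, is an ear of $C$, that is, a path meeting $C$ precisely in its two distinct ends. Let $A$ contain one subdivision vertex from each of these $\mu-1$ edges. For $B\subseteq A$, the union in $G$ of $C$ and the ears belonging to $B$ meets $A$ in $B$. It is $2$-connected, being a union of $2$-connected graphs that all contain $C$. Hence $A$ is shattered.

Conversely, let $A$ be shattered with $|A|=\mu-1$. Any two vertices of a $2$-connected graph lie on a common cycle. So each subset of $A$ of size at most two is the intersection of $A$ with a cycle of $G$. Choose a cycle $C$ missing $A$ and, for each $a\in A$, a cycle $C_a$ meeting $A$ in $\{a\}$. These $\mu$ cycles are linearly independent and thus form a basis. An element of the cycle space has an edge at $a$ exactly when $C_a$ occurs in its expansion. Therefore the map sending an element to the set of vertices of $A$ incident with its edges is linear, with kernel $\{\varnothing,C\}$.

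Note that a cycle meeting a bead is either that bead or traverses its whole necklace.

\begin{claim}
Each necklace has a bead containing exactly one vertex of $A$.
\end{claim}

Suppose two beads $K$ and $K'$ of one necklace each contain two vertices of $A$, say $a,a'\in K$ and $b,b'\in K'$. Then $C_a\ne K$, so $C_a$ uses one side of $K'$. Hence $b$ and $b'$ are both interior vertices of the other side, and $C_b$ contains $b'$, a contradiction. Thus at most one bead of the necklace has two or more vertices of $A$. A bead missing $A$ lies in the kernel and equals $C$, so there is at most one such bead. Since there are three beads, the claim follows. \claimend

For $v\in V(F)$, let $K_v$ be such a bead and let $a_v$ be its vertex in $A$. For $u\ne v$, take a cycle $Z$ meeting $A$ in $\{a_u,a_v\}$. It traverses both necklaces. The sum $Z+K_u+K_v$ lies in the kernel and contains all edges of these necklaces outside the beads, so it equals $C$. Therefore $C$ visits the gadget of every vertex of $F$. Only three edges leave a gadget, so $C$ uses exactly two of them. Contracting the gadgets turns $C$ into a Hamiltonian cycle of $F$.
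\end{proof}

\begin{proof}[Proof of Theorem~\ref{dich}]
The inequality $(k-2)(g-2)<4$ holds exactly when $k=2$, or $k=3$ and $g\le5$, or $k\in\{4,5\}$ and $g=3$. Planar graphs embed in every surface, so Theorems~\ref{main} and~\ref{two} cover these cases when $\Delta>k$. In all other cases, Proposition~\ref{bounded} bounds $\VC{k}$ by a constant, and we can test every set of at most that size.
\end{proof}

\section{Interval graphs}\label{sec:interval}

The hardness result of \cite{Mun} for split graphs has no counterpart for interval graphs, unless $\mathsf{P}=\mathsf{NP}$.

\begin{theorem}\label{interval}
For every fixed $k\ge1$, $\VC{k}$ can be computed in polynomial time for interval graphs.
\end{theorem}

\begin{proof}
Represent $G$ by $n$ closed intervals. Call $A\subseteq V(G)$ \emph{supported} if there are a clique $K$ of size $k+1$ disjoint from $A$ and a closed segment $J$ such that:
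\begin{itemize}
\item the ends of $J$, which may coincide, are endpoints of intervals of $G$;
\item every interval in $A$ meets $J$;
\item every point of $J$ lies in at least $k$ intervals outside $A$.
\end{itemize}

A supported set $A$ is shattered. The clique $K$ gives the empty subset. For non-empty $B\subseteq A$, take $B$ together with all intervals outside $A$ that meet $J$. These are at least $k+1$ intervals. After fewer than $k$ are deleted, the rest still cover $J$ and all meet $J$, so they induce a connected graph.

Now let $A$ be a non-empty shattered set. In a $k$-connected subgraph missing $A$, the interval that ends first and $k$ of its neighbours form a clique $K$ of $G$. Let $a\in A$ have the smallest right endpoint $r$, and let $a'\in A$ have the largest left endpoint $\ell$.

Suppose $r<\ell$, and take a $k$-connected subgraph $H$ meeting $A$ in $\{a,a'\}$. For $r<x<\ell$, the intervals of $H$ containing $x$ separate $a$ from $a'$. There are thus at least $k$ of them, and none is in $A$. Since the intervals are closed and finite in number, $r$ and $\ell$ also lie in at least $k$ intervals outside $A$. Hence $A$ is supported, with $J=[r,\ell]$.

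If $\ell\le r$, every interval in $A$ contains $\ell$. Then either $A$ is supported with $J=\{\ell\}$, or $A$ consists of all but at most $k-1$ of the intervals containing $\ell$. There are $O(n^k)$ sets of the latter kind, and we test each of them.

It remains to find a largest supported set. There are $O(n^{k+3})$ choices of $K$ and $J$. For each choice, introduce a variable $y_I\in\{0,1\}$ for every interval $I\notin K$ that meets $J$. We maximize $\sum_I y_I$ subject to
\[
\sum_{I\ni x}y_I\le c(x)-k\qquad(x\in J),
\]
where $c(x)$ is the number of intervals of $G$ containing $x$. It suffices to use $O(n)$ points $x$. When these are listed from left to right, the ones in each column of the constraint matrix are consecutive. The matrix is therefore totally unimodular, and linear programming solves the problem.
\end{proof}

\section{Conclusion}

For every fixed $k\ge2$, we have classified \Prob{k} on each fixed surface under all bounds on degree and girth. For $3\le k\le5$, we have also excluded an EPTAS on planar graphs, assuming $\mathsf{FPT}\ne\mathsf{W}[1]$. The gap in Lemma~\ref{gap} shrinks as $q$ grows, so a scheme with running time $n^{f(1/\varepsilon)}$ remains possible. The shattered sets in that lemma are large, so it also leaves open whether the planar problem is fixed-parameter tractable with respect to $s$. Finally, we have not determined whether $\VC{2}$ has an EPTAS on planar graphs.

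\begin{thebibliography}{99}\small

\bibitem{AM} R. Anderson and E. W. Mayr, A P-complete problem and approximations to it, Technical report, Stanford University, 1984.

\bibitem{CT} M. Cesati and L. Trevisan, On the efficiency of polynomial time approximation schemes, \emph{Information Processing Letters} 64 (1997) 165--171.

\bibitem{CCDV} D. Coudert, M. Csik\'os, G. Ducoffe and L. Viennot, Practical computation of graph VC-dimension, arXiv:2405.07588, 2024.

\bibitem{CFK} M. Cygan, F. V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh, \emph{Parameterized Algorithms}, Springer, 2015.

\bibitem{FLRS} F. V. Fomin, D. Lokshtanov, V. Raman and S. Saurabh, Bidimensionality and EPTAS, in: \emph{Proc.\ SODA 2011}. arXiv:1005.5449.

\bibitem{FGMT} F. Foucaud, H. Gahlawat, F. Mc Inerney and P. Tale, The parameterized complexity of computing the VC-dimension, arXiv:2510.17451, 2025.

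\bibitem{GJT} M. R. Garey, D. S. Johnson and R. E. Tarjan, The planar Hamiltonian circuit problem is NP-complete, \emph{SIAM Journal on Computing} 5 (1976) 704--714.

\bibitem{KW} D. J. Kleitman and D. B. West, Spanning trees with many leaves, \emph{SIAM Journal on Discrete Mathematics} 4 (1991) 99--106.

\bibitem{KKRUW} E. Kranakis, D. Krizanc, B. Ruf, J. Urrutia and G. Woeginger, The VC-dimension of set systems defined by graphs, \emph{Discrete Applied Mathematics} 77 (1997) 237--257.

\bibitem{Marx} D. Marx, On the optimality of planar and geometric approximation schemes, in: \emph{Proc.\ FOCS 2007}, 338--348.

\bibitem{Mun} A. Munaro, The VC-dimension of graphs with respect to $k$-connected subgraphs, \emph{Discrete Applied Mathematics} 211 (2016) 163--174. arXiv:1302.6500.

\bibitem{Tut} W. T. Tutte, How to draw a graph, \emph{Proceedings of the London Mathematical Society} 13 (1963) 743--767.

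\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, \emph{Theory of Probability and Its Applications} 16 (1971) 264--280.

\bibitem{Wor} N. C. Wormald, Models of random regular graphs, in: \emph{Surveys in Combinatorics, 1999}, Cambridge University Press, 239--298.

\end{thebibliography}

\end{document}
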